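# From Direct to Inverse Rates in Dirichlet-Laplace Deconvolution: A Proof without Bandwidths

Claude

*Autonomous unpublished manuscript*

*Dai Tassi Diretti a Quelli Inversi nella Deconvoluzione Dirichlet-Laplace: una Dimostrazione senza Parametri di Lisciamento*

**Abstract** A theorem of Scricciolo (2016) converts a posterior contraction rate for the observed density into an $L^2$-rate for a latent Laplace mixture. The characteristic function of the error either decays quadratically or has an exponential-type lower bound. We prove the theorem by one change of variable in Plancherel's identity, with no smoothing kernel, frequency cut-off or optimization. In the quadratic case we require the characteristic function to have no zeros. The original proof uses this condition tacitly, and we show that it cannot be dropped in general.

**Abstract** *Un teorema di Scricciolo (2016) trasforma un tasso di contrazione a posteriori per la densità osservata in un tasso in $L^2$ per un miscuglio di Laplace latente. La funzione caratteristica dell'errore decade quadraticamente oppure ammette una minorazione di tipo esponenziale. Lo dimostriamo con un solo cambio di variabile nell'identità di Plancherel. Nel caso quadratico richiediamo l'assenza di zeri, condizione implicita nella dimostrazione originale e in generale non eliminabile.*

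**Key words:** deconvolution, inversion inequalities, Laplace mixtures, posterior contraction

## 1 Introduction

Let $Y^{(n)}:=(Y_1,\ldots,Y_n)$ be independent copies of

$$Y=X+\varepsilon,$$

where the signal $X$ has unknown density $f_{0X}$ and the independent error $\varepsilon$ has known density $f_\varepsilon$. General posterior theory gives rates for the sampling density $f_{0Y}=f_{0X}*f_\varepsilon$. To pass from these to rates for $f_{0X}$, one needs an *inversion inequality*, which bounds a difference $\Delta$ of two latent densities in terms of $\Delta*f_\varepsilon$.

For Laplace mixtures, this passage is the main result of [13], its Proposition 2. The proof there smooths both densities with an auxiliary kernel, bounds three error terms, two of them through an asymptotic formula for the bias, and optimizes a bandwidth. Different kernels serve for ordinary smooth and supersmooth errors. Related results concern Sobolev densities [3] and Wasserstein distances [5, 11, 14]. The shortest earlier method we know that gives the same exponents cuts the spectrum in two, bounds each part and balances the bounds. It appears in Sect. 3.1 of [8] and, recently, in the supplement to [2]. Hilbert-scale interpolation, see [7], needs no cut-off. Applied with Sobolev norms, however, it misses the exact exponents, because the Laplace density lies in $H^s$ only for $s<3/2$.

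In this note, we take the energy of $\Delta$ above frequency $t$,

$$W(t):=\frac1\pi\int_t^\infty|\hat\Delta(u)|^2\,\mathrm du,$$

as the variable of integration. For Laplace mixtures, $W(t)\lesssim(1+t)^{-3}$. If $|\hat f_\varepsilon(t)|\gtrsim(1+t)^{-2}$ for $t\ge0$, then $|\hat f_\varepsilon|^2\gtrsim W^{4/3}$, and so

$$\|\Delta*f_\varepsilon\|_2^2=\int_0^\infty|\hat f_\varepsilon|^2(-W')\,\mathrm dt\gtrsim\int_0^{W(0)}w^{4/3}\,\mathrm dw=\frac37\,\|\Delta\|_2^{14/3}.\tag{1}$$

This is the whole argument in the ordinary smooth case. The supersmooth case uses the same substitution with a different integrand.

The theorem is stated in Sect. 2 and deduced from Lemma 1 of the Appendix. Sect. 3 compares the proof with earlier ones. The Appendix also contains two counterexamples concerning the statements in [13], which play no part in the proof.

## 2 Results

Fix $\sigma_0>0$ and let $\psi_{\sigma_0}(x):=(2\sigma_0)^{-1}e^{-|x|/\sigma_0}$. For probability measures $F$ and $G_0$ on $\mathbb R$, put

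$$f_X:=F*\psi_{\sigma_0},\qquad f_{0X}:=G_0*\psi_{\sigma_0},\qquad f_Y:=f_X*f_\varepsilon,\qquad f_{0Y}:=f_{0X}*f_\varepsilon.$$

The Dirichlet-Laplace prior draws $F$ from a Dirichlet process with base measure $\gamma$. Any other prior on $F$ is also allowed below. The posterior is denoted by $\Pi(\cdot\mid Y^{(n)})$.

We write $\hat f(t):=\int e^{itx}f(x)\,\mathrm dx$, and similarly for measures. Constants implicit in $\lesssim$ and $\gtrsim$ do not depend on $F$ or $n$, and $\asymp$ means that both inequalities hold.

**Definition 1.** The transform $\hat f$ *decreases algebraically of degree* $\alpha>0$ if $|t|^\alpha|\hat f(t)|$ has a finite positive limit as $|t|\to\infty$.

**Proposition 1.** *Let $G_0$ be any probability measure on $\mathbb R$, and let $\varepsilon_n\downarrow0$. Consider either of the following cases:*

*(i) $\hat f_\varepsilon$ decreases algebraically of degree 2 and has no zeros, $p=2$, and $\eta_n:=\varepsilon_n^{3/7}$;*

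*(ii) $|\hat f_\varepsilon(t)|\gtrsim e^{-\rho|t|^r}$ on $\mathbb R$ for some $\rho,r>0$, $p\in\{1,2\}$, and $\eta_n:=(-\log\varepsilon_n)^{-3/(2r)}$.*

*Suppose that, for some $M>0$, $\Pi(\|f_Y-f_{0Y}\|_p>M\varepsilon_n\mid Y^{(n)})\to0$ in $P^{(n)}_{f_{0Y}}$-probability. Then, for some $C>0$,*

$$\Pi(\|f_X-f_{0X}\|_2>C\eta_n\mid Y^{(n)})\to0\quad\text{in }P^{(n)}_{f_{0Y}}\text{-probability}.$$

*Proof.* The difference $\Delta:=f_X-f_{0X}$ satisfies

$$|\hat\Delta(t)|=\frac{|\hat F(t)-\hat G_0(t)|}{1+\sigma_0^2t^2}\le\frac2{1+\sigma_0^2t^2}.$$

In case (i), the function $(1+|t|)^2|\hat f_\varepsilon(t)|$ is continuous and positive, with a positive limit at infinity, so it is bounded away from zero. Lemma 1 therefore applies uniformly in $F$, with $\beta=2$ in both cases and $\alpha=2$ in case (i). For some $C$ and all large $n$, it gives

$$\{F:\|f_X-f_{0X}\|_2>C\eta_n\}\subseteq\{F:\|f_Y-f_{0Y}\|_p>M\varepsilon_n\}.\qquad\square$$

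*Remark 1.* Proposition 1 yields both rates of Proposition 2 in [13], without the assumption $n\varepsilon_n^2\to\infty$ made there. The words "has no zeros" do not appear in that statement. Its proof nevertheless relies on them, since it bounds $\sup_t|\hat h(\delta t)/\hat f_\varepsilon(t)|$ for a kernel $h$ with $\hat h>0$. Example 1 shows that the assertion becomes false if they are simply deleted. Remark 3 shows that they can be deleted when $G_0$ and $\gamma$ have compact support.

## 3 Final remarks

The proof uses Plancherel's identity and one-variable calculus. Nothing is needed in place of the kernels, moment conditions, bias asymptotics and three-term decomposition of [13].

The cut-off method is a closer competitor and is itself short. It shares with ours Plancherel's identity and the bound on $W$. It goes on to split the integral and divide by $\hat f_\varepsilon$ on the lower part, obtaining

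$$\|\Delta\|_2^2\le\frac{\|\Delta*f_\varepsilon\|_2^2}{\min_{|t|\le T}|\hat f_\varepsilon(t)|^2}+W(T),$$

and finally selects $T$ for each type of error. Here one substitution replaces these steps. In terms of (1), a cut-off bounds the area under $w\mapsto w^{4/3}$ by an inscribed rectangle, whose corner must then be chosen. It is easier to compute the area itself.

The ingredients are classical. The substitution is the probability integral transform for the measure $|\hat\Delta|^2\,\mathrm dt$, and the resulting comparison is akin to the bathtub principle, Theorem 1.14 in [9]. Measuring smoothness by spectral tails is also established in regularization theory, see [1]. Our contribution is the use of this substitution to prove the inversion inequalities. As in Proposition 2 of [13], the direct rate $\varepsilon_n$ remains a hypothesis.

Proposition 1 of [13] is a separate claim, namely that $f_{0X}$ is recovered at rate $(\log n/n)^{3/8}$ under compact support assumptions. It is justified there by citing Theorem 2 of [5], which concerns samples drawn from $f_{0X}$ itself. Example 2 shows that, for contaminated samples, the claim can fail in $L^1$.

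## Appendix

We first prove the inversion inequalities, for general exponents.

**Lemma 1.** *Let $\Delta\in L^1(\mathbb R)\cap L^2(\mathbb R)$ be real-valued, with $|\hat\Delta(t)|\le A(1+|t|)^{-\beta}$ on $\mathbb R$ for some $A>0$ and $\beta>1/2$. Let $f_\varepsilon$ be a probability density. Put $s:=\beta-1/2$ and $g:=\Delta*f_\varepsilon$.*

*(a) If $|\hat f_\varepsilon(t)|\ge b(1+|t|)^{-\alpha}$ on $\mathbb R$, with $b,\alpha>0$, then*

$$\|\Delta\|_2\lesssim\|g\|_2^{s/(s+\alpha)}.$$

*(b) If $|\hat f_\varepsilon(t)|\ge be^{-\rho|t|^r}$ on $\mathbb R$, with $b,\rho,r>0$, then, for $p\in\{1,2\}$ and $\|g\|_p$ small enough,*

$$\|\Delta\|_2\lesssim(-\log\|g\|_p)^{-s/r}.$$

*The constants and the smallness threshold depend only on $A,\beta,b,\alpha,\rho,r$.*

*Proof.* For $t\ge0$, we have

$$W(t):=\frac1\pi\int_t^\infty|\hat\Delta(u)|^2\,\mathrm du\lesssim(1+t)^{-2s}.\tag{2}$$

The function $W$ is continuously differentiable and non-increasing, and it tends to $0$. Since $|\hat\Delta|$ and $|\hat f_\varepsilon|$ are even, Plancherel's identity gives

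$$\|\Delta\|_2^2=W(0),\qquad\|g\|_2^2=\int_0^\infty|\hat f_\varepsilon(t)|^2\,(-W'(t))\,\mathrm dt.$$

(a) By (2), $|\hat f_\varepsilon|^2\gtrsim W^{\alpha/s}$. Substituting $w=W(t)$,

$$\|g\|_2^2\gtrsim\int_0^{W(0)}w^{\alpha/s}\,\mathrm dw=\frac s{s+\alpha}\,\|\Delta\|_2^{2(s+\alpha)/s}.$$

(b) Put $m:=r/(2s)$. By (2), $|\hat f_\varepsilon|^2\gtrsim\exp(-cW^{-m})$ for some $c>0$, the right-hand side being $0$ where $W=0$. The same substitution gives

$$\|g\|_2^2\gtrsim\int_0^{W(0)}e^{-cw^{-m}}\,\mathrm dw\gtrsim\exp\big(-2c\,\|\Delta\|_2^{-r/s}\big).$$

The last step holds because the derivative of $e^{-2cw^{-m}}$ is $e^{-cw^{-m}}$ times the bounded function $2cm\,w^{-m-1}e^{-cw^{-m}}$. Taking logarithms proves the case $p=2$.

The case $p=1$ follows from it. Indeed, $|\hat g|\le\min\{\|g\|_1,|\hat\Delta|\}$, so for any fixed $0<\theta<2-1/\beta$,

$$2\pi\|g\|_2^2\le\|g\|_1^\theta\int|\hat\Delta(t)|^{2-\theta}\,\mathrm dt\lesssim\|g\|_1^\theta.\qquad\square$$

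The proof of Proposition 1 is now complete. What follows concerns only the scope of the statements.

*Remark 2.* In Lemma 2 and Remarks 3 and 4 of [13], each latent density either has a transform decreasing algebraically of degree $\beta$, or is a location mixture of a fixed kernel with that property. Thus $|\hat\Delta(t)|\lesssim(1+|t|)^{-\beta}$. For $\hat f_\varepsilon$ without zeros, Lemma 1 therefore contains all three results, and it does not need their restrictions $\beta\le\alpha\le2$ and $r\le2$.

*Remark 3.* If $G_0$ and $\gamma$ are supported in $[-a,a]$, zeros may be allowed in case (i). Fix $t_0>0$ such that $|\hat f_\varepsilon(t)|\gtrsim(1+t)^{-2}$ for $t\ge t_0$. Integrating over $[t_0,\infty)$ in (1) gives $\|g\|_2^2\gtrsim W(t_0)^{7/3}$, so it suffices to show that $W(t_0)\gtrsim W(0)$.

Almost surely, $\Delta$ lies in the closed subspace $V$ of $L^2(\mathbb R)$ spanned by $L^2[-a,a]$ and the two functions $e^{-|x|/\sigma_0}1_{\{\pm x>a\}}$. On $V$, the map $v\mapsto(2\pi)^{-1/2}\hat v\,1_{[-t_0,t_0]}$ is Hilbert-Schmidt, so it attains its norm $\nu\le1$. For nonzero $v\in V$, the transform $\hat v$ is real-analytic and cannot vanish identically outside $[-t_0,t_0]$. Hence $\nu<1$, and $W(t_0)\ge(1-\nu^2)W(0)$.

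The first example adapts the classical construction of distinct characteristic functions that agree on an interval, see Chap. XV of [4]. It uses two standard facts:

- A Dirichlet process whose base measure has support $\mathbb R$ gives positive probability to every nonempty weakly open set, see Chap. 4 of [6].
- If every Kullback-Leibler neighbourhood of the sampling density has positive prior probability, then the posterior probability of each of its weak neighbourhoods tends to one almost surely [12].

**Example 1 (zeros cannot be allowed in general).** Let $k(x):=(1-\cos x)/(\pi x^2)$, so that $\hat k(t)=(1-|t|)_+$. The density $q:=[k+k(\cdot-\pi)]/2$ satisfies $q(x)\asymp(1+x^2)^{-1}$. Take a real even Schwartz function $\chi$ whose transform is compactly supported and equals $1$ on $[-4,4]$. For small $\kappa>0$,

$$f_\varepsilon:=q+\kappa(\psi_1-\psi_1*\chi)$$

is a probability density with $f_\varepsilon(x)\asymp(1+x^2)^{-1}$. Its transform equals $\kappa/(1+t^2)$ for large $|t|$ and vanishes for $1\le|t|\le4$.

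Let $G_\pm$ have densities $k(x)(1\pm\cos3x)$. Their transforms differ only for $2<|t|<4$. They thus give different densities $f_{0X}$ but the same $f_{0Y}$, and the conclusion of Proposition 1 must fail for at least one of them.

We check that the contraction hypothesis holds when $\gamma$ has support $\mathbb R$. If $F_j\to G_+$ weakly, the corresponding densities $f_{Y,j}$ converge pointwise to $f_{0Y}$. By tightness, $(1+y^2)^{-1}\lesssim f_{Y,j}(y)\le(2\sigma_0)^{-1}$ uniformly in $j$. Since $\int f_{0Y}(y)\log(1+y^2)\,\mathrm dy<\infty$, dominated convergence gives $\int f_{0Y}\log(f_{0Y}/f_{Y,j})\to0$. Every Kullback-Leibler neighbourhood of $f_{0Y}$ therefore contains the image of a weak neighbourhood of $G_+$. By the two facts above, the posterior is weakly consistent at $f_{0Y}$.

The densities $f_Y$ are uniformly bounded and uniformly Lipschitz. Among them, weak convergence implies pointwise convergence, hence convergence in $L^1$ by Scheffé's lemma, and so in $L^2$. A diagonal argument now gives $\varepsilon_n\downarrow0$, with $n\varepsilon_n^2\to\infty$, for which the hypothesis holds with both $p=1$ and $p=2$.

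The second example combines Le Cam's two-point method [10] with Baire's theorem.

**Example 2 (compactly supported errors).** Let $f_\varepsilon$ be infinitely differentiable and supported in $[-1,1]$, and let $\gamma$ be uniform on $[-1,1]$. Put $\zeta_n:=(\log n/n)^{3/8}$. Suppose, as Proposition 1 of [13] asserts, that for every $G_0$ on $[-1,1]$ the posterior contracts at $f_{0X}$ in $L^1$ at rate $\zeta_n$. The constant may depend on $G_0$. Then the sets

$$E_N:=\Big\{G:\ \mathbb E_G\,\Pi\big(\|f_X-G*\psi_{\sigma_0}\|_1>N\zeta_n\mid Y^{(n)}\big)\le\tfrac14\ \text{ for all }n\ge N\Big\},\qquad N=2,3,\ldots,$$

cover the probability measures on $[-1,1]$, where $\mathbb E_G$ refers to sampling from $G*\psi_{\sigma_0}*f_\varepsilon$. They are closed in total variation by Fatou's lemma. By Baire's theorem, there are $N$, $G_*$ and $\tau\in(0,1)$ such that $(1-\tau)G_*+\tau H\in E_N$ for every probability measure $H$ on $[-1,1]$.

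For large $n$, put $h:=n^{-1/6}$ and let $H_\pm$ be the positive and negative parts of $2^{-6}(\delta_0-\delta_h)^{*7}$. Both are probability measures on $[-1,1]$. Set $G_\pm:=(1-\tau)G_*+\tau H_\pm$. The two sampling densities differ by at most $h^7\|f_\varepsilon^{(7)}\|_1$ in $L^1$. The two laws of $Y^{(n)}$ are therefore at total variation distance $O(nh^7)=o(1)$.

On the other hand, evaluating the Fourier transform at $\pi/h$ gives

$$\|(G_+-G_-)*\psi_{\sigma_0}\|_1\ge\frac{2\tau}{1+\sigma_0^2\pi^2/h^2}\gtrsim n^{-1/3},$$

which eventually exceeds $2N\zeta_n$. The closed $L^1$-balls of radius $N\zeta_n$ around $G_\pm*\psi_{\sigma_0}$ are then disjoint. Yet, under $G_+$, each has expected posterior mass at least $3/4-o(1)$, a contradiction.
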